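# Totally neutral priors and the subdistribution hazard in competing risks analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric prior for competing risks can be placed on the cause-specific hazards or on the subdistribution hazards of Fine and Gray. In this paper we determine when both kinds of hazard have independent increments. We show that i) a subdistribution beta-Stacy process has a neutral-to-the-right cumulative incidence function only if it is a Dirichlet process; ii) in continuous time with three or more causes, only the Dirichlet process has both properties for all single and composite endpoints; and iii) with two causes there is exactly one further family, whose precision increases with time and whose Lévy measure is hypergeometric. Additionally, we characterize the beta-Stacy process through the analogous property for one cause, obtain the sharp bound $1-1/e$ on the prior risk that a beta process of constant concentration can express, and show that a single censored observation destroys neutrality of the subdistribution hazard.

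## 1 Introduction

When a patient is exposed to several competing causes of failure, the risk from a given cause can be described by two hazards. The cause-specific hazard is the failure rate among patients who are still event-free. The subdistribution hazard (Fine and Gray, 1999) keeps in the risk set those who have failed from other causes. The first makes the likelihood factorize over time. The second determines the cumulative incidence function, which is the quantity needed for prognosis. The two differ by a *reduction factor* (Putter et al., 2020), and the difficulty of imposing proportional hazards on several subdistributions at once is well documented (Bonneville et al., 2024).

The Bayesian literature is divided in the same way. Hjort (1990), Kim et al. (2012) and Arfé, Peluso and Muliere (2018) assign independent increments to the cause-specific hazards, which yields conjugacy under right censoring. Del Sole et al. (2026) model these hazards by kernel mixtures. Ge and Chen (2012) instead give a gamma process prior to a subdistribution hazard. This makes the cumulative incidence neutral to the right (Doksum, 1974), so that it can be elicited like an ordinary survival curve.

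Arfé et al. (2018, Theorem 5.1) prove that the *sum* of the cumulative incidence functions of their subdistribution beta-Stacy process is a beta-Stacy process (Walker and Muliere, 1997). In this paper we ask whether the same is true of the summands and, more generally, which priors are neutral for both kinds of hazard. For the subdistribution beta-Stacy process the answer is the Dirichlet process alone (Section 2). One might expect this answer in general, but it is wrong for exactly two causes. Our main result, Theorem 3.1, lists all solutions and constructs the exceptional ones. Section 4 treats a single cause of interest, and Section 5 the effect of censoring.

The closest earlier results characterize the Dirichlet distribution and process by neutrality (Darroch and Ratcliff, 1971; Fabius, 1973; Bobecka and Wesołowski, 2007). There a component is assumed independent of the relative sizes of the remaining ones. Subdistribution neutrality concerns only the marginal law of each cumulative incidence function. Fabius' theorem will identify the law at each fixed time, but it does not identify the process. We are not aware of earlier work on this compatibility problem.

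## 2 Cause-specific and subdistribution neutrality

Let $F(t,c)=P(T\le t,D=c\mid F)$ be a random subdistribution function with $k\ge2$ causes and $F(0,c)=0$. We assume that $S(t)=1-\sum_cF(t,c)>0$ almost surely for all finite $t$, and we allow mass at infinity. The prior means are denoted by $F_0$ and $S_0$. An *endpoint* is a non-empty set $I$ of causes, and a subscript or argument $I$ denotes summation over $c\in I$, except in the following definitions:
$$Z_I(t)=1-F(t,I),\qquad R_I(t)=\frac{S(t)}{Z_I(t)},\qquad H_I(t)=\int_{(0,t]}\frac{F(du,I)}{Z_I(u-)}.$$
Here $H_I$ is the cumulative subdistribution hazard and $R_I$ is the reduction factor. The cumulative cause-specific hazards are $A_c(t)=\int_{(0,t]}F(du,c)/S(u-)$, so that $dH_I=R_I(t-)\,dA_I$.

**Definition 2.1.** The prior is *cause-specific neutral* if $(A_1,\ldots,A_k)$ has independent increments. It is *subdistribution neutral for $I$* if $H_I$ has independent increments or, equivalently, if the ratios $Z_I(t)/Z_I(s)$ over disjoint intervals $(s,t]$ are independent. It is *totally neutral* if it is cause-specific neutral and subdistribution neutral for every endpoint.

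Merging causes preserves cause-specific neutrality. When one proper endpoint is considered, we may therefore take $k=2$ and $I=\{1\}$, and we drop the index $I$. For $s<t$ put
$$W_0(s,t)=\frac{S(t)}{S(s)},\qquad W_c(s,t)=\frac{F(t,c)-F(s,c)}{S(s)},\qquad \Lambda(s,t)=1-\frac{Z(t)}{Z(s)}.$$
Under cause-specific neutrality $W(s,t)$ is independent of $F$ up to time $s$. Directly from the definitions,
$$\Lambda(s,t)=R(s)W_1(s,t),\qquad \{1-\Lambda(s,t)\}R(t)=R(s)W_0(s,t).\tag{1}$$

**Lemma 2.1.** *Let $F$ be cause-specific neutral and subdistribution neutral for cause 1. If $F_0(u,1)>F_0(t,1)$ for some $u>t$, then $R(t)$ is independent of $(Z(s):s\le t)$.*

*Proof.* Let $\xi$ be a bounded function of $(Z(s):s\le t)$, and let $W_1=W_1(t,u)$. By (1) and the two neutralities,
$$E[\xi R(t)^j]\,E[W_1^j]=E[\xi\Lambda(t,u)^j]=E[\xi]\,E[R(t)^j]\,E[W_1^j].$$
Since $E[W_1^j]>0$, the conditional moments of the bounded variable $R(t)$ are constant. ∎

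In the subdistribution beta-Stacy process time is discrete, and the vectors $W(t-1,t)$ are independent Dirichlet$(\alpha_{t,0},\ldots,\alpha_{t,k})$ with positive parameters.

**Theorem 2.1.** *A subdistribution beta-Stacy process is subdistribution neutral for a given proper endpoint if and only if it is a Dirichlet process, that is,*
$$\alpha_{t,0}=\sum_{d=0}^k\alpha_{t+1,d}\quad\text{for all }t\ge1.\tag{2}$$

*Proof.* Take $k=2$. If (2) holds at all times before $t$, then $S(t)$ and the increments $\Delta F(u,c)$, $u\le t$, form a Dirichlet vector with parameters $\alpha_{t,0}$ and $\alpha_{u,c}$. Sufficiency follows by aggregation and complete neutrality of the Dirichlet distribution.

For necessity, assume by induction that (2) holds before $t$. Then $R(t)$ has a beta law with first parameter $\alpha_{t,0}$. Put $r_j=E[R(t)^j]$, $\Lambda=\Lambda(t,t+1)$, $W=W(t,t+1)$, $a=\alpha_{t+1,1}$ and $\sigma=\sum_d\alpha_{t+1,d}$. By Lemma 2.1, $\Lambda$ and $R(t+1)$ are independent, so (1) gives
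$$\frac{E[\Lambda(1-\Lambda)]}{E[1-\Lambda]}=\frac{r_2E[W_1W_0]}{r_1E[W_0]}=\frac{r_2}{r_1}\,\frac{a}{\sigma+1}.$$
Substituting $E[\Lambda]=r_1a/\sigma$ and $E[\Lambda^2]=r_2a(a+1)/\{\sigma(\sigma+1)\}$, we obtain $\sigma=r_1(r_1-r_2)/(r_2-r_1^2)$. For a beta law this expression equals the first parameter, which is (2) at time $t$. ∎

**Remark 2.1.** For the $\mathrm{SBS}(\omega,F_0)$ prior of Arfé et al. (2018), condition (2) says that the weights $\omega_t$ are constant.

## 3 Characterization of totally neutral priors

In this section time is continuous and $F$ is *regular*, meaning that it is cause-specific neutral and each $F_0(\cdot,c)$ is continuous and strictly increasing. The hazards then consist of deterministic drifts $\delta_c(dt)$ and of jumps $w=(w_1,\ldots,w_k)$, which form a Poisson process with intensity $\nu(dt,dw)$. We write $w_0=1-\sum_{c\ge1}w_c>0$. Conversely, any such characteristics with finite continuous means define a prior, and $E[A_c](dt)=F_0(dt,c)/S_0(t)$. For integers $i\ge1$ and $j\ge0$ put
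$$n^I_{ij}(dt)=\int w_I^iw_0^j\,\nu(dt,dw)+1\{i=1\}\delta_I(dt),$$
$$\phi_j(dt)=\int(1-w_0^j)\,\nu(dt,dw)+j\sum_c\delta_c(dt),$$
so that $E[S(t)^j]=e^{-\phi_j(0,t]}$. For a one-dimensional hazard process with Lévy measure $\rho(dt,d\lambda)$ and drift $\delta$, the corresponding quantities are
$$\rho_{ij}=\int\lambda^i(1-\lambda)^j\rho+1\{i=1\}\delta,\qquad\chi_j=\int\{1-(1-\lambda)^j\}\rho+j\delta.$$

The *beta process* with parameters $(a,q)$, where $a$ is a non-atomic measure and $q$ a positive function, has no drift and Lévy measure $a(dt)\lambda^{-1}(1-\lambda)^{q(t)-1}d\lambda$ (Hjort, 1990). Its distribution function is a beta-Stacy process. With $(x)_j$ the rising factorial and $\Psi_j(x)=\frac{d}{dx}\log(x)_j$, it has
$$\rho_{ij}=\frac{\Gamma(i)}{(q+j)_i}\,a,\qquad\chi_j=\Psi_j(q)\,a.\tag{3}$$

In general, the differences $\chi_{j+1}-\chi_j=\rho_{1j}$ are the moments in $1-\lambda$ of the measure $\lambda\rho$ with an atom $\delta$ added at zero. Finite signed measures on $[0,1]$ are determined by their moments. Hence, if the $\chi_j$ are a signed combination of expressions (3), there is no drift and $\rho$ is the same combination of beta Lévy measures.

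**Lemma 3.1.** *Let $F$ be regular with $k=2$. Let $(\rho,\delta)$ be the characteristics of a hazard process without fixed jumps, and put $r_j(t)=\exp\{\chi_j(0,t]-\phi_j(0,t]\}$. Then $H$ has independent increments with these characteristics if and only if*
$$r_{i+j}(t)\,n_{ij}(dt)=r_j(t)\,\rho_{ij}(dt)\quad\text{for all }i\ge1,\ j\ge0.\tag{4}$$
*In this case $E[R(t)^j]=r_j(t)$.*

*Proof.* A jump $w$ maps $(Z,S)$ to $(Z-Sw_1,Sw_0)$. Let $\xi$ be a bounded function of $F$ up to time $s$, and put $m_{lj}(t)=E[\xi Z(t)^lS(t)^j]$. For $t\ge s$ the compensation formula gives
$$dm_{lj}=\sum_{i=1}^l(-1)^i\binom li m_{l-i,i+j}\,n_{ij}(dt)-m_{lj}\,\phi_j(dt).\tag{5}$$
This linear system links only indices with the same sum $l+j$, and it is triangular in $l$. Its solution is therefore determined by its values at $s$.

Consider $\tilde m_{lj}(t)=e^{-\chi_{l+j}(0,t]}r_j(t)$. Since $\chi_j-\chi_{l+j}=\sum_{i=1}^l(-1)^i\binom li\rho_{ij}$, these functions solve (5) if and only if
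$$\sum_{i=1}^l(-1)^i\binom li\,(r_{i+j}n_{ij}-r_j\rho_{ij})=0\quad\text{for all }l,j.$$
By induction on $l$, this is equivalent to (4).

If $H$ has the stated law, Lemma 2.1 and $S=ZR$ give $E[R(t)^j]=r_j(t)$ and $E[Z(t)^lS(t)^j]=\tilde m_{lj}(t)$. Hence (4) holds.

Conversely, assume (4). Fix $0=t_0<t_1<\cdots$ and put $V_h=Z(t_h)/Z(t_{h-1})$. We claim that $V_1,\ldots,V_p,R(t_p)$ are independent, with $E[V_h^l]=e^{-\chi_l(t_{h-1},t_h]}$ and $E[R(t_p)^j]=r_j(t_p)$. This is trivial for $p=0$. Assume it for $p$, put $s=t_p$ and $t=t_{p+1}$, and let $\xi$ be a bounded function of $V_1,\ldots,V_p$. Then $m_{lj}(s)=E[\xi Z(s)^{l+j}]r_j(s)$, and uniqueness in (5) yields
$$m_{lj}(t)=E[\xi Z(s)^{l+j}]\,e^{-\chi_{l+j}(s,t]}\,r_j(t).$$
As $Z(s)=V_1\cdots V_p>0$, this means that
$$E[V_{p+1}^{l+j}R(t)^j\mid V_1,\ldots,V_p]=e^{-\chi_{l+j}(s,t]}r_j(t).$$
Thus $(V_{p+1},R(t))$ is independent of $V_1,\ldots,V_p$, and $j=0$ gives the moments of $V_{p+1}$. Moreover, $E[V_{p+1}^{l+j}\{R(t)^j-r_j(t)\}]=0$ for all $l\geq0$. Since $V_{p+1}>0$, it follows that $E[R(t)^j\mid V_{p+1}]=r_j(t)$, which completes the induction. ∎

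The next lemma provides the law of the simultaneous jumps in the new priors. For $a_0,a_1,a_2>0$ with sum $m$, define on the triangle $w_0,w_1,w_2>0$ the positive function
$$\kappa_a(w)=\frac{a_1a_2\,w_0^{m-1}}{(1-w_1)^{a_2+1}(1-w_2)^{a_1+1}}\;{}_2F_1\!\left(1+a_1,1+a_2;2;\frac{w_1w_2}{(1-w_1)(1-w_2)}\right).\tag{6}$$
It is invariant under exchange of the indices 1 and 2.

**Lemma 3.2.** *For all $i\ge1$ and $j\ge0$,*
$$\frac{\Gamma(i)}{(a_0+a_1+j)_i}+\int w_1^iw_0^j\,\kappa_a(w)\,dw_1dw_2=\frac{\Gamma(i)\,(a_0+a_2+j)_i}{(a_0+j)_i\,(m+j)_i}.$$

*Proof.* Multiplying by $w_0^j$ replaces $a_0$ by $a_0+j$, so we may take $j=0$. Since $(1-w_1)(1-w_2)=w_0+w_1w_2$, Pfaff's transformation gives
$$\kappa_a(w)=a_1a_2\,w_0^{a_0+a_1-2}(1-w_2)^{a_2-a_1}\,{}_2F_1(1-a_1,1+a_2;2;-w_1w_2/w_0).$$
Substitute $w_1=v\theta$ and $w_0=v(1-\theta)$. Put $y=\theta/(1-\theta)$ and $f_y(x)=a_1a_2\,y\,{}_2F_1(1-a_1,1+a_2;2;-yx)$. Then
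$$\kappa_a(w)\,dw_1dw_2=\theta^{-1}(1-\theta)^{a_0+a_1-1}v^{a_0+a_2-1}f_y(1-v)\,dv\,d\theta.$$
For $0<y<1$ we have $f_y(x)=\sum_{n\ge1}\binom{a_1}{n}y^nx^{n-1}/B(n,a_2)$. Termwise integration gives, for $0<u<1$,
$$(1-u)^{a_2-1}+\int_u^1(v-u)^{a_2-1}f_y(1-v)\,dv=(1-u)^{a_2-1}\{1+y(1-u)\}^{a_1}.\tag{7}$$
Both sides are analytic in $y>0$, so (7) holds for all $y>0$. Note that $1+y(1-u)=(1-u\theta)/(1-\theta)$.

Multiply (7) by $u^{a_0+i-1}\theta^{i-1}(1-\theta)^{a_0+a_1-1}$ and integrate over the unit square. By Tonelli's theorem the left side becomes
$$B(a_0+i,a_2)\Big\{B(i,a_0+a_1)+\int w_1^i\kappa_a\Big\}.$$
In the variables $x_1=u\theta$ and $x_0=u(1-\theta)$, the right side becomes
$$\int x_1^{i-1}(1-x_1)^{a_1}x_0^{a_0-1}(1-x_0-x_1)^{a_2-1}dx_0\,dx_1=B(a_0,a_2)\,B(i,m).$$
Dividing by $B(a_0+i,a_2)$ gives the result. ∎

Given a positive function $M$ on $(0,\infty)$, write
$$\alpha_0=MS_0,\qquad\alpha_c=MF_0(\cdot,c),\qquad q_I=M-\alpha_I,\qquad\mu_I=-dq_I.$$

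**Theorem 3.1.** *Let $F_0$ have continuous, strictly increasing components and $S_0>0$. Every non-deterministic totally neutral prior with mean $F_0$ satisfies*
$$(S(t),F(t,1),\ldots,F(t,k))\sim\mathrm{Dirichlet}(\alpha_0(t),\ldots,\alpha_k(t)),\qquad t>0,$$
*for some precision function $M$, and it is determined by $M$ and $F_0$. The functions $M$ that occur are exactly the following.*

*i) If $k\ge3$, the constants. The prior is then a Dirichlet process.*

*ii) If $k=2$, the non-decreasing functions $M$ such that $M(t)\{1-F_0(t,c)\}$ is non-increasing for $c=1,2$. The prior has no drift. Its Lévy measure is $\kappa_{\alpha(t)}(w)\,dw_1dw_2\,dM(t)$ on $\{w_1,w_2>0\}$, and on the axis of cause $c$ it is*
$$w_c^{-1}(1-w_c)^{\alpha_0(t)-1}\big\{\mu_c(dt)+(1-w_c)^{\alpha_c(t)}dM(t)\big\}\,dw_c.\tag{8}$$
*It is a Dirichlet process if and only if $M$ is constant.*

*Proof.* We use the following case of the theorem of Fabius (1973). Let $(X_0,X_1,X_2)$ be a random probability vector, no component of which vanishes almost surely. If $X_c$ is independent of $X_0/(1-X_c)$ for $c=1,2$, then its law is Dirichlet or a limit of Dirichlet laws. When $X_0>0$ almost surely, the only such limits are constants.

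*Marginal laws.* Let $F$ be totally neutral. By Lemma 2.1, Fabius' theorem applies to $(S(t),F(t,I),F(t,I^c))$ for every proper endpoint $I$ and every $t>0$. This vector is therefore Dirichlet with total mass $M(t)\in(0,\infty]$, where $\infty$ stands for a constant vector. The mass does not depend on $I$, because $\mathrm{Var}\,S(t)=S_0(1-S_0)/(M+1)$.

The ratio $E[S^2]/S_0^2$ is continuous and non-decreasing, since $2\phi_1-\phi_2=\int(1-w_0)^2\nu\ge0$. As $F$ is not deterministic, $\{M<\infty\}$ is a half-line $(t_0,\infty)$. On it $M$ is continuous and locally of bounded variation. If $t_0>0$, then $M(t)\to\infty$ as $t\downarrow t_0$.

*Lévy measures.* On $(t_0,\infty)$ we have $E[Z_I^j]=(q_I)_j/(M)_j$, so the exponents of $H_I$ are $\chi_j=\Psi_j(q_I)\mu_I+\Psi_j(M)dM$. Thus $H_I$ has no drift and Lévy measure
$$\lambda^{-1}(1-\lambda)^{q_I-1}\big\{\mu_I(dt)+(1-\lambda)^{\alpha_I}dM(t)\big\}\,d\lambda.\tag{9}$$
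This measure is non-negative, and letting $\lambda\uparrow1$ shows that $\mu_I\ge0$. Since $r_j=(\alpha_0)_j/(q_I)_j$, equations (3) and (4) give
$$n^I_{ij}=\frac{\Gamma(i)}{(\alpha_0+j)_i}\left\{\mu_I(dt)+\frac{(q_I+j)_i}{(M+j)_i}\,dM(t)\right\}.\tag{10}$$
This also holds when $I$ contains all causes, since then $q_I=\alpha_0$ and $n^I_{ij}=\rho_{ij}$.

*Simultaneous jumps.* For $j=0$ the bracket in (10) equals $d\alpha_I+P_i(\alpha_I)\,dM$, where $P_i(x)=(M-x)_i/(M)_i-1$. The polynomial $P_i$ has degree $i$, vanishes at zero and has leading coefficient $(-1)^i/(M)_i$. Let $J$ be a set of $i\ge2$ causes, and apply $\sum_{I\subset J}(-1)^{i-|I|}$ to (10). This operation turns $w_I^i$ into $i!\prod_{c\in J}w_c$ and annihilates lower powers of any additive set function. Consequently,
$$\int\prod_{c\in J}w_c\;\nu(dt,dw)=(-1)^i\,\frac{\Gamma(i)\prod_{c\in J}\alpha_c}{(\alpha_0)_i\,(M)_i}\,dM(t).\tag{11}$$
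The left side is non-negative. Taking $i=2$ shows that $M$ is non-decreasing, and hence $t_0=0$. This proves necessity in ii). If $k\ge3$ we may also take $i=3$, which shows that $M$ is non-increasing and hence constant.

*Uniqueness.* If $M$ is constant, (11) shows that no two causes jump together. By (10), the $A_c$ are then independent beta processes with parameters $(d\alpha_c,\alpha_0)$. The Dirichlet process with mean $F_0$ and precision $M$ is totally neutral, because its increments over any partition of time form a Dirichlet vector. It must therefore be this prior. If $k=2$, the moments (10) determine $w_c\nu$ and $\delta_c$ for $c=1,2$, so the prior is unique for any $M$.

*Existence.* Let $k=2$ and let $M$ satisfy ii). The two monotonicity conditions make $M$ continuous, with $0<M(0+)<\infty$. The measure $\nu$ in the statement is non-negative, and by Lemma 3.2 and the symmetry of $\kappa$ it satisfies (10) for both causes. In particular $n^c_{10}=F_0(dt,c)/S_0(t)$, so $\nu$ defines a regular prior with mean $F_0$. Using $q_1+q_2=M+\alpha_0$, we find
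$$\phi_{j+1}-\phi_j=n^1_{1j}+n^2_{1j}=\frac{dM}{M+j}-\frac{d\alpha_0}{\alpha_0+j}.$$
Hence $E[S^j]=(\alpha_0)_j/(M)_j$. Now let $\rho$ be the non-negative measure (9) with $I=\{c\}$. It has $e^{-\chi_j(0,t]}=(q_c)_j/(M)_j$, so that $r_j=(\alpha_0)_j/(q_c)_j$, and (10) is precisely (4). By Lemma 3.1 the prior is subdistribution neutral for both causes. Its precision function is $M$, as the moments of $S$ show. ∎

**Remark 3.1.** Condition ii) can be written as
$$0\le\frac{dM(t)}{M(t)}\le\frac{F_0(dt,c)}{1-F_0(t,c)},\qquad c=1,2.$$
The precision may thus grow at any rate not exceeding the two subdistribution hazards of the prior guess. Adding the inequalities $q_c(t)\le M(0+)$ gives $M(t)\le2M(0+)/\{1+S_0(t)\}$, so the precision can at most double.

Equality holds if $F_0(\cdot,1)=F_0(\cdot,2)$ and $M=M(0+)/\{1-F_0(\cdot,1)\}$. Then $\mu_1=\mu_2=0$, and by (9) each $H_c$ is a beta process with parameters $(dM,M)$. This prior is not a Dirichlet process, yet both of its cumulative incidence functions are beta-Stacy processes.

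**Remark 3.2.** Observed at integer times, the priors in ii) are totally neutral in discrete time. If $M$ varies over the grid, Theorem 2.1 shows that they are not subdistribution beta-Stacy processes.

## 4 Relation with the beta and gamma processes

### 4.1 Independent cause-specific hazards

Often only one cause is of interest. We first suppose that its hazard is a priori independent of the competing one. Neutrality alone then forces the beta-Stacy form.

**Theorem 4.1.** *Let $F$ be regular and non-deterministic, with $k=2$ and $A_1$ independent of $A_2$. Then $F$ is subdistribution neutral for cause 1 if and only if there are continuous positive functions $\beta,\gamma$ and non-negative measures $a,b$ on $(0,\infty)$ such that:*

*i) $d\beta=-(a+b)$, $\gamma$ is non-decreasing, and $\gamma(t)/\beta(t)\to0$ as $t\downarrow0$;*

*ii) $A_1$ is a beta process with parameters $(a,\beta)$;*

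*iii) $A_2$ has no drift and Lévy measure*
$$w^{-1}(1-w)^{\beta(t)-1}\big[\{1-(1-w)^{\gamma(t)}\}\,b(dt)+(1-w)^{\gamma(t)}d\gamma(t)\big]\,dw.\tag{12}$$

*In this case $R(t)\sim\mathrm{Beta}(\beta(t),\gamma(t))$, and $H$ is a beta process with parameters $(a,\beta+\gamma)$.*

*Proof.* Suppose that $F$ is subdistribution neutral. The hazards have no common jumps, so $n_{ij}=n_{i+1,j}+n_{i,j+1}$. The $\rho_{ij}$ satisfy the same identity. Let $N_{ij}$ be the density of $n_{ij}$ with respect to $n_{10}$, and define $x_j(t)$ by $1+1/x_j=r_j/r_{j+1}$. For $t>0$ we have $0<R(t)\le1$ and $P(R(t)<1)>0$. The $x_j$ are therefore positive, continuous and locally of bounded variation.

Substituting (4) into the identity for $\rho_{ij}$ gives
$$(1+1/x_{i+j})N_{ij}=N_{i+1,j}+(1+1/x_j)N_{i,j+1}.$$
Subtracting the identity for $N_{ij}$ leaves $x_{i+j}N_{i,j+1}=x_jN_{ij}$ almost everywhere. The case $i=1$ gives $N_{1j}=x_0/x_j$, and hence $N_{2j}=x_0/x_j-x_0/x_{j+1}$. The case $i=2$ then reads $x_{j+2}-x_{j+1}=x_{j+1}-x_j$. Since $n_{10}$ has full support, continuity gives $x_j=x_0+j\varepsilon$ at every $t>0$, with $\varepsilon\ge0$ continuous.

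If $\varepsilon\equiv0$, then $N_{20}=0$ and $r_2=r_1^2$. In that case $A_1$ and $R$ are deterministic, and so are $H$ and $F$, which is excluded.

Let $U$ be a connected component of $\{\varepsilon>0\}$. On $U$ put
$$\beta=x_0/\varepsilon,\quad\gamma=1/\varepsilon,\quad q=\beta+\gamma,\quad a=\beta\,n_{10},\quad b=-a-d\beta.$$
Then $r_j=(\beta)_j/(q)_j$ and $n_{1j}=a/(\beta+j)$, and (4) gives $\rho_{1j}=a/(q+j)$. So $A_1$ and $H$ are the stated beta processes on $U$. From $\phi_j=\chi_j-d\log r_j$, the exponents of $A_2$ are
$$\phi_j-\Psi_j(\beta)a=\Psi_j(\beta)\,b+\Psi_j(q)(d\gamma-b),\tag{13}$$
which is iii). Non-negativity of (12) as $w\uparrow1$ and as $w\downarrow0$ yields $b\ge0$ and $d\gamma\ge0$.

At an endpoint of $U$ lying in $(0,\infty)$, both $\beta$ and $\gamma$ would tend to infinity. Monotonicity of $\gamma$ rules this out on the left, and monotonicity of $\beta$ rules it out on the right. Hence $U=(0,\infty)$. Finally, $r_1(0+)=1$ gives $\gamma/\beta\to0$.

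Conversely, assume i)–iii), and let $\rho$ be the beta Lévy measure with parameters $(a,q)$, where $q=\beta+\gamma$. By (13), $\chi_j-\phi_j=d\log\{(\beta)_j/(q)_j\}$, and this ratio tends to 1 at the origin. Thus $r_j=(\beta)_j/(q)_j$. Equation (4) now follows from (3), and Lemma 3.1 applies. ∎

**Remark 4.1.** Theorem 4.1 is a process analogue of the characterization of beta laws through the map $(x,y)\mapsto(1-xy,(1-y)/(1-xy))$ by Seshadri and Wesołowski (2003). When $d\gamma\ge b$, the measure (12) is a superposition of two beta Lévy measures, a construction studied by De Blasi et al. (2010).

With independent hazards, composite endpoints are not needed to single out the Dirichlet process.

**Corollary 4.1.** *Let $F$ be regular and non-deterministic, with independent $A_1,\ldots,A_k$. If $F$ is subdistribution neutral for each single cause, it is a Dirichlet process.*

*Proof.* Apply Theorem 4.1 to each cause $c$ against the others, and put $y=1-w$. Equating two expressions for the Lévy measure of $\sum_{d\ne c}A_d$ gives
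$$\sum_{d\ne c}y^{\beta_d}a_d=y^{\beta_c}\{(1-y^{\gamma_c})b_c+y^{\gamma_c}d\gamma_c\}.$$
Letting $y\downarrow0$ shows that $\beta_d\ge\beta_c$ for $a_d$-almost every $t$, and hence everywhere by continuity. So all $\beta_c$ equal one function $\beta$, and then $b_c=d\gamma_c=\sum_{d\ne c}a_d$. It follows that the $a_d$ are finite near zero and that $d\beta=-\sum_da_d$. These are the characteristics of the Dirichlet process found in the proof of Theorem 3.1. ∎

### 4.2 A bound on the prior risk

We now allow any dependence between the cause-specific hazards, and ask which standard priors for the subdistribution hazard can occur. A *gamma process* with parameters $(a,q)$ has no drift and Lévy measure $a(dt)x^{-1}e^{-q(t)x}dx$.

**Theorem 4.2.** *Let $F$ be cause-specific neutral with $k=2$ and $F_0(t,2)>0$ for all $t>0$. Suppose that $H$ is a beta process, or that $-\log Z$ is a gamma process, with parameters $(a,q)$. Then $a(t,\infty)\le q(t)$ for $a$-almost every $t$. In particular, if $q$ is constant,*
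$$E[F(\infty,1)]\le1-e^{-1}.$$
*In the beta case this bound is attained for every $q$.*

*Proof.* Fix $0<t<u<v$ and $p>0$. We first show that
$$E[\Lambda(u,v)^{-p}]<\infty\quad\Longrightarrow\quad E[\{1-\Lambda(t,u)\}^{-p}]<\infty.\tag{14}$$
By (1), $\Lambda(u,v)\le R(u)$, so $E[R(u)^{-p}]<\infty$. Write $\Lambda=\Lambda(t,u)$ and $W=W(t,u)$. Again by (1),
$$\frac{W_1}{W_0}=\frac{\Lambda}{(1-\Lambda)R(u)}.$$
Choose $\eta>0$ such that the event $\{R(t)\le1-\eta\}$ has positive probability. On this event $1-\Lambda\ge\eta$, and so $W_1/W_0\le1/\{\eta R(u)\}$. The event is independent of $W$, whence $E[(W_1/W_0)^p]<\infty$. Since $\Lambda/(1-\Lambda)\le W_1/W_0$, implication (14) follows.

Next, $-\log E[\{1-\Lambda(u,v)\}^j]$ is the integral over $(u,v]$, with respect to $a$, of $\Psi_j(q)$ in the beta case and of $\log(1+j/q)$ in the gamma case. Both integrands are asymptotic to $\log j$. By Fatou's lemma and the expansion $x^{-p}=\sum_j(p)_j(1-x)^j/j!$, the hypothesis of (14) holds whenever $p<a(u,v]$. By the exponential formula, its conclusion requires $q>p$ almost everywhere on $(t,u]$. Letting $t\downarrow0$ and $v\uparrow\infty$, and taking all rational $u$, proves the first claim.

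For constant $q$ we obtain $a(0,\infty)\le q$. The mean of $Z(t)$ is $e^{-a(0,t]/q}$ in the beta case and $(1+1/q)^{-a(0,t]}$ in the gamma case. Both are at least $e^{-1}$.

For sharpness, let $a$ have full support and total mass $q$. Take $b=0$, $\gamma(t)=a(0,t]$ and $\beta=q-\gamma$ in Theorem 4.1. Then $H$ is a beta process with parameters $(a,q)$, and $E[Z(\infty)]=e^{-1}$. ∎

## 5 Neutrality of posterior distributions

An observation censored at $t$ multiplies the prior by $S(t)$, which factorizes over time. Cause-specific neutrality is therefore preserved, with $\nu$ replaced by $w_0\nu$ on $(0,t]$. One may hope that some prior, perhaps not cause-specific neutral, preserves subdistribution neutrality instead. The next theorem excludes this, in both discrete and continuous time.

**Theorem 5.1.** *Let $F$ be any prior with $k=2$ that is subdistribution neutral for cause 1, and let $F_0(t,2)>0$. Suppose that, for some $t<u<v$, both $V_1=Z(u)/Z(t)$ and $V_2=Z(v)/Z(u)$ have zero in their support. Then, given one observation censored at $t$, $V_1$ and $V_2$ are dependent. In particular, the posterior is not subdistribution neutral.*

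*Proof.* The posterior density of $(V_1,V_2)$ with respect to its prior law is proportional to $g=E[S(t)\mid V_1,V_2]/E[Z(t)]$. We have
$$0\le Z(t)-S(t)=F(t,2)\le Z(v)=Z(t)V_1V_2.$$
Since $Z(t)$, $V_1$ and $V_2$ are independent a priori, it follows that $1-V_1V_2\le g\le1$ almost surely.

Suppose that $V_1$ and $V_2$ are independent a posteriori. Then $g=g_1(V_1)g_2(V_2)$ almost surely. For each $\varepsilon\in(0,1)$, Fubini's theorem provides $x<\varepsilon$ such that $1-\varepsilon\le g_1(x)g_2(V_2)\le1$ almost surely. Hence $g_2(V_2)$ is constant, and by symmetry so is $g_1(V_1)$. The lower bound on $g$ then forces $g=1$. This gives $E[S(t)]=E[Z(t)]$, contradicting $F_0(t,2)>0$. ∎

**Remark 5.1.** The support condition holds for the discrete beta-Stacy process. It also holds for every neutral-to-the-right process whose Lévy measure charges both intervals, because arbitrarily many jumps exceeding some fixed size then occur with positive probability. So the conjugacy theorem of Ferguson and Phadia (1979) has no counterpart for the subdistribution hazard.

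## 6 Concluding remarks

In this paper we described when a prior can be neutral for both hazards of competing risks analysis. With two causes, Theorem 3.1 gives priors whose cumulative incidence functions are all neutral to the right and whose precision varies with time. The subdistribution beta-Stacy process cannot combine these two features. By Theorem 5.1, subdistribution neutrality can guide elicitation, but posterior computations must rely on the cause-specific hazards.

Three questions remain open. First, for $k\ge3$ we have assumed either neutrality for composite endpoints or independent cause-specific hazards, and we do not know the solutions when both assumptions are dropped. Second, our discrete-time classification is confined to subdistribution beta-Stacy processes. Third, the moments (10) are rational in the parameters, which suggests that the new priors may admit a reinforced urn construction.
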